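# A SQUARE ROOT LAW FOR THE GAUSS-SEIDEL LINEAR APPROXIMATION ALGORITHM IN MULTIPRODUCT NETWORK ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gauss-Seidel - Linear Approximation Algorithm of Guélat, Florian and Crainic treats each of $n$ products once per major cycle, by one linear approximation step with exact line search. It converges when the total cost is convex and differentiable on an open convex set containing the feasible flows. Under this hypothesis we show that, if the order of the products is drawn at random for each major cycle, the expected error after $k$ cycles is $O(n\varphi(\sqrt n/k))$, plus a term in $1/k^2$ due to the starting point. Here $\varphi$ is a concave modulus that measures the smoothness of the cost in one product at a time. For $n\ge16$, every nonzero modulus $\varphi$ and every sufficiently large $k$, we construct a network, depending on $k$ and with nonseparable costs, on which every choice of orders leaves an error of at least a constant times $n\varphi(\sqrt n/k)$. In this range the random order is worst-case optimal, up to an absolute constant.

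**Key words:** multicommodity flows, block Frank-Wolfe method, exact line search, random permutations, worst-case rate.

## RÉSUMÉ

L'algorithme de Guélat, Florian et Crainic traite chacun des $n$ produits une fois par cycle majeur. Pour un coût convexe et différentiable au voisinage des flots réalisables, nous montrons qu'un ordre tiré au hasard à chaque cycle donne une erreur moyenne en $O(n\varphi(\sqrt n/k))$ après $k$ cycles, à un terme initial en $1/k^2$ près, où $\varphi$ est un module de régularité concave. Pour $n\ge16$ et $k$ assez grand, aucun choix des ordres ne fait mieux dans le pire cas, à une constante près.

**Mots-clés :** flots multiproduits, méthode de Frank-Wolfe par blocs, permutations aléatoires, vitesse de convergence.

## 1.0 Introduction

Guélat, Florian and Crainic (1987) solve their freight assignment model by decomposition over the products. A major cycle of their Algorithm A applies one step of the method of Frank and Wolfe (1956), with exact line search, to each product in turn. Their main theorem states that the algorithm converges globally for a convex differentiable total cost. It gives no rate, and it leaves open the order in which the products should be treated. We address both questions.

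Patriksson (1998) obtained asymptotic convergence for a wider class of decomposition methods. Lacoste-Julien, Jaggi, Schmidt and Pletscher (2013) obtained a rate for products that are sampled independently. After $nk$ steps their expected error is $O((C+h_0)/k)$, where $C$ is the sum of the curvature constants of the $n$ products and $h_0$ is the initial error. Such a scheme repeats some products and omits others, so it is not an instance of Algorithm A.

The closest work on methods that treat each product once per cycle is that of Beck, Pauwels and Sabach (2015). They prove $O(1/k)$ rates for predefined and adaptive step sizes, and for exact line search when the objective is quadratic. Let $L$ be the Lipschitz constant of the gradient and $D$ the diameter of the feasible set. Their constant for predefined steps is of order up to $\sqrt n\,LD^2$. Braun, Halbey, Pokutta and Woodstock (2024) allow more general schedules and obtain a constant of order $nLD^2$ for cyclic short steps. One has $C\le LD^2$, and $LD^2$ may be of order $nC$ when the products share the same links. These bounds are the same for all orders, although Beck et al. observed numerically that random permutations perform well.

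Orders have been compared more closely for coordinate descent, mainly on quadratic functions. Sun and Ye (2021) showed that a fixed order can be very slow. Random permutations are analyzed by Lee and Wright (2019), by Kim, Lee and Yun (2025), and in the recent preprint *Tight Complexity of Randomly Permuted Coordinate Descent* (2026). We use no result from this literature.

We prove two theorems on Algorithm A itself. Theorem 1 needs only the hypothesis of the original convergence theorem. It bounds the expected error in random order by $O(n\varphi(\sqrt n/k))$, plus an initial term in $1/k^2$, where $\varphi$ is the modulus of smoothness defined in section 2. For Lipschitz marginal costs, the constant of $1/k$ is at most
$$9\min\{\sqrt n\,C,\ n^{1/3}LD^2\}.$$
To our knowledge this is the first guarantee for this method that benefits from a random permutation. It improves the short step constant $nLD^2$ by a factor of order at least $n^{2/3}$, and of order $n^{3/2}$ when $LD^2$ is of order $nC$.

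Theorem 2 shows that $n\varphi(\sqrt n/k)$ cannot be improved, for any nonzero modulus, when $n\ge16$ and $k$ is large enough ($k\ge n^2$ in the Lipschitz case). A single network is slow for all orders, including those chosen after inspecting the flows. This network depends on $k$, is exponentially large, and has nonseparable costs. Since independent sampling guarantees an error of order $n\varphi(1/k)$, treating each product exactly once per cycle amounts, in the worst case, to replacing $k$ by $k/\sqrt n$.

Section 2 states the problem, the algorithm and the measure of smoothness. Section 3 proves the upper bound, section 4 constructs the slow network, and section 5 concludes.

## 2.0 The Model and the Algorithm

Let $P=\{1,\dots,n\}$ be the set of products. The feasible flows of product $p$ form a nonempty polytope $\Omega^p$, and $\Omega=\prod_p\Omega^p$. The problem is
$$\text{Min } F(v),\quad\text{subject to } v\in\Omega .$$
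Throughout, $F$ is convex and differentiable on an open convex set that contains $\Omega$. We put $F=+\infty$ outside this set. The marginal costs are $c(v)=\nabla F(v)$, with components $c^p(v)$. The error is $h(v)=F(v)-\min_\Omega F$, and $|\cdot|$ denotes the Euclidean norm of a vector.

**Algorithm A**

*Step 0 - Initialization.* Choose $v\in\Omega$.

*Step 1 - Major cycle.* Choose an order $p_1,\dots,p_n$ of $P$. For $p=p_1,\dots,p_n$, perform a *minor cycle*:

- find an extreme point $w$ of $\Omega^p$ that minimizes $c^p(v)^Tw$;
- find $\lambda\in[0,1]$ that minimizes $F$ when $v^p$ is replaced by $v^p+\lambda(w-v^p)$, taking $\lambda=0$ if $c^p(v)^T(w-v^p)=0$;
- make this replacement.

*Step 2.* Return to step 1.

We omit the stopping test. The flow after $k$ major cycles is $v_k$, and $h_0=h(v_0)$. In *random order*, each major cycle uses a uniformly distributed permutation, independent of the past. Ties may be broken by any rule that does not depend on the products still to be drawn.

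If a minor cycle for $p$ leads from $x$ to $x'$, the optimality of $\lambda$ gives
$$c^p(x')^T(x^p-x'^p)\ge0,\qquad c^p(x')^T(w-x'^p)\ge0. \qquad [1]$$
Define the gap of product $p$ and the total gap by
$$g_p(v)=\max_{y\in\Omega^p}c^p(v)^T(v^p-y),\qquad G(v)=\sum_pg_p(v).$$
By convexity, $G(v)\ge h(v)$.

For $S\subseteq P$, let $\mathcal D_S$ be the set of directions $d$ with $d^p\in\Omega^p-\Omega^p$ for $p\in S$ and $d^p=0$ otherwise. For $t\ge0$ put
$$\sigma_S(t)=\sup\{F(v+td)-F(v)-t\,c(v)^Td:\ v\in\Omega,\ d\in\mathcal D_S\},$$
and write $\sigma_p$ for $\sigma_{\{p\}}$. These nonnegative quantities are two-sided versions of the curvatures used by Lacoste-Julien et al. (2013) and Wang et al. (2016).

A *modulus* is a continuous, nondecreasing, concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. A modulus is subadditive, and $\varphi(t)/t$ is nonincreasing. We describe the smoothness of $F$ by a modulus $\varphi$ and a number $\rho\in(0,1]$ such that
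$$\frac1n\sum_p\sigma_p(t)\le t\,\varphi(t),\qquad 0\le t\le\rho. \qquad [2]$$
This condition involves only one product at a time.

The *Lipschitz case* is $\varphi(t)=Ct/(2n)$. For example, suppose that $c^p$ is $L_p$-Lipschitz in $v^p$ on $\Omega+\rho(\Omega-\Omega)$, and that $\Omega^p$ has diameter $D_p$. Then [2] holds with $C=\sum_pL_pD_p^2$.

**Lemma 1:** (i) A pair $(\varphi,\rho)$ satisfying [2] always exists.

(ii) If $m>0$ is a real number and $S$ has at most $m$ elements, then $\sigma_S(t)\le\frac1m\sum_{p\in S}\sigma_p(mt)$.

**Proof:** (i) Choose $\rho$ so that the compact convex set $\Omega+\rho(\Omega-\Omega)$ lies in the domain of $F$. The gradient of a differentiable convex function is continuous, hence uniformly continuous on this set. Thus $\sum_p\sigma_p(t)/(nt)$ is bounded on $(0,\rho]$ and tends to zero with $t$. Take for $\varphi$ the infimum of its affine majorants with nonnegative coefficients.

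(ii) Let $d_{[p]}$ be the part of $d\in\mathcal D_S$ that belongs to product $p$. The point $v+td$ is a convex combination of the points $v+mt\,d_{[p]}$, $p\in S$, each with weight $1/m$, and of $v$. The convexity of $F$ gives the inequality. ∎

## 3.0 Convergence Analysis in Random Order

Consider one major cycle, and let $x_0,\dots,x_n$ be its successive flows. Put
$$S_j=\{p_1,\dots,p_j\},\qquad\Delta_j=F(x_{j-1})-F(x_j)\ge0,\qquad\Delta=\sum_j\Delta_j.$$
We split the gap between the products already treated and those still waiting:
$$G(x_j)=U_j+V_j,\qquad U_j=\sum_{p\in S_j}g_p(x_j),\qquad V_j=\sum_{p\notin S_j}g_p(x_j).$$
A large $V_j$ produces descent, because the next product is random. A large $U_j$ can only be built up at the price of descent. The proof balances these two effects over the first $\sqrt n$ minor cycles.

**Lemma 2:** If a minor cycle for $p$ leads from $x$ to $x'$, then for $0\le\tau\le1$
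$$F(x)-F(x')\ge\tau g_p(x)-\sigma_p(\tau).$$

**Proof:** The optimal step does at least as well as the step $\tau$, and $c^p(x)^T(w-x^p)=-g_p(x)$. ∎

The next lemma uses convexity to control the marginal costs across an exact line search. Arguments of this type appear in Grippo and Sciandrone (2000), Hong et al. (2017) and Braun et al. (2024). Here we confine the test direction to the products already treated, of which there are few at the start of a cycle.

**Lemma 3:** For every order, every $t>0$ and $1\le j\le n$,
$$t\,U_j\le\Delta+\sum_{i=1}^j\sigma_{S_i}(t).$$

**Proof:** Let $q=p_j$, and let $w$ be the extreme point used in minor cycle $j$. For $p\in S_j$, let $y^p$ attain the maximum that defines $g_p(x_j)$. Define $d\in\mathcal D_{S_j}$ by
$$d^p=x_j^p-y^p\quad(p\in S_{j-1}),\qquad d^q=w-y^q.$$
The second inequality of [1] gives $c(x_j)^Td\ge U_j$. Since $x_j^p=x_{j-1}^p$ for $p\neq q$ and $c^q(x_{j-1})^T(w-y^q)\le0$, we also have $c(x_{j-1})^Td\le U_{j-1}$.

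By convexity and the first inequality of [1],
$$F(x_{j-1}+td)\ge F(x_j)+c(x_j)^T(x_{j-1}-x_j+td)\ge F(x_j)+tU_j.$$
By the definition of $\sigma_{S_j}$,
$$F(x_{j-1}+td)\le F(x_{j-1})+tU_{j-1}+\sigma_{S_j}(t).$$
Hence $t(U_j-U_{j-1})\le\Delta_j+\sigma_{S_j}(t)$. Summing, with $U_0=0$, gives the result. ∎

**Lemma 4:** Let the order be random, and let $\nu\ge1$, $0<\tau\le1$, $t=\tau/\nu$ and $\kappa\ge0$. Suppose that $E\,\sigma_{S_i}(t)\le i\kappa$ for all integers $1\le i<n/\nu$. Then
$$t\,E\,h(x_n)\le2E\Delta+\frac1\nu\sum_p\sigma_p(\tau)+\frac{\kappa n^2}{2\nu^2}.$$

**Proof:** Let $m=\lceil n/\nu\rceil\le n$. Given the first $j$ minor cycles, $p_{j+1}$ is uniform on the $n-j$ waiting products. Lemma 2 therefore gives
$$\tau\,EV_j\le n\,E\Delta_{j+1}+\sum_p\sigma_p(\tau).$$
Average over $j=0,\dots,m-1$, divide by $\nu$, and use $n/m\le\nu$:
$$\frac tm\sum_{j=0}^{m-1}EV_j\le E\Delta+\frac1\nu\sum_p\sigma_p(\tau).$$
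By Lemma 3,
$$\frac tm\sum_{j=0}^{m-1}EU_j\le E\Delta+\frac\kappa m\sum_{j=0}^{m-1}\frac{j(j+1)}2=E\Delta+\kappa\,\frac{m^2-1}6.$$
Moreover $(m^2-1)/6\le(m-1)^2/2\le n^2/(2\nu^2)$. Add the two estimates and use $U_j+V_j\ge h(x_j)\ge h(x_n)$. ∎

The resulting recursion is solved by the usual weighting for the linear approximation method (see Jaggi, 2013).

**Lemma 5:** Let $M\ge0$ and $\mu\ge1$. Suppose that the nonnegative numbers $H_i$ satisfy
$$(1+s)H_{i+1}\le H_i+Ms\,\varphi(\mu s)\qquad\text{for all } i\ge0 \text{ and } 0<s\le\rho/\mu.$$
Then, for $k\ge1$,
$$H_k\le3M\varphi(2\mu/k)+\frac{6\mu^2H_0}{\rho^2k^2}.$$

**Proof:** Let $b_i=i+2\mu/\rho\ge2$. Take $s=2/b_i$ and multiply by $b_i(b_i+1)$:
$$b_{i+1}(b_{i+1}+1)H_{i+1}\le b_i(b_i+1)H_i+2M(b_i+1)\varphi(2\mu/b_i).$$
The function $b\mapsto b\varphi(2\mu/b)$ is nondecreasing, so for $i<k$ the last term is at most $3Mb_k\varphi(2\mu/b_k)$. Summing,
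$$b_k(b_k+1)H_k\le\tfrac32b_0^2H_0+3Mk\,b_k\,\varphi(2\mu/b_k).$$
It remains to use $b_k\ge k$. ∎

**Theorem 1:** Let $F$ be convex and differentiable on an open convex set containing $\Omega$, and let $(\varphi,\rho)$ satisfy [2]. In random order, Algorithm A satisfies, for all $k\ge1$,
$$E\,h(v_k)\le\frac92\,n\,\varphi\!\left(\frac{4\sqrt n}k\right)+\frac{24\,n\,h_0}{\rho^2k^2}.$$

**Proof:** Take $\nu=\sqrt n$, $0<\tau\le\rho$ and $t=\tau/\nu$. For $i<\sqrt n$, Lemma 1(ii) with $m=\nu$ gives
$$\sigma_{S_i}(t)\le\frac1\nu\sum_{p\in S_i}\sigma_p(\tau).$$
Each product belongs to $S_i$ with probability $i/n$. By [2], Lemma 4 applies with $\kappa=t\varphi(\tau)$. Writing $H_k=E\,h(v_k)$, we obtain
$$tH_{k+1}\le2(H_k-H_{k+1})+\tfrac32\,nt\,\varphi(\nu t). \qquad [3]$$
With $s=t/2$, this is the hypothesis of Lemma 5 for $M=3n/2$ and $\mu=2\nu$. ∎

**Corollary 1:** Let the order be random.

(i) In the Lipschitz case,
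$$E\,h(v_k)\le\frac{9\sqrt n\,C}k+\frac{24nh_0}{\rho^2k^2}.$$

(ii) Suppose that $c$ is defined and $L$-Lipschitz on $\Omega+\rho(\Omega-\Omega)$, and let $D^2=\sum_pD_p^2$. Then
$$E\,h(v_k)\le\frac{9n^{1/3}LD^2}k+\frac{24n^{2/3}h_0}{\rho^2k^2}.$$

**Proof:** Part (i) is a special case of Theorem 1. In (ii), $\sigma_S(t)\le\frac12Lt^2\sum_{p\in S}D_p^2$ for $t\le\rho$, so [2] holds with $\varphi(t)=LD^2t/(2n)$. Lemma 4 applies with $\nu=n^{1/3}$ and $\kappa=t\varphi(t)=t\varphi(\tau)/\nu$. Since $\nu^3=n$, it yields [3] for this value of $\nu$, and Lemma 5 concludes the proof. ∎

For comparison, we record what the same lemmas give for three other schemes. In the Lipschitz case these orders of magnitude are familiar from the works cited in the introduction.

**Corollary 2:** Under the hypotheses of Theorem 1, the following bounds on the error hold.

| Scheme | Work | Bound |
|---|---|---|
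| Products sampled independently and uniformly (expected error) | $nk$ minor cycles | $3n\varphi(2/k)+6h_0/(\rho k)^2$ |
| Linear approximation method on all products at once | $k$ iterations | $3n\varphi(2n/k)+6n^2h_0/(\rho k)^2$ |
| Algorithm A, arbitrary orders | $k$ major cycles | $3n^2\varphi(2n/k)+6n^2h_0/(\rho k)^2$ |

**Proof:** We apply Lemma 5 with $\mu=n$. For the first scheme, average Lemma 2 over $p$ with $\tau=ns$, which gives $M=n$ for each minor cycle. For the other two, Lemma 1(ii) and [2] give $\sigma_S(s)\le ns\varphi(ns)$ for all $S$ when $ns\le\rho$. Comparing an iteration of the second scheme with the step $s$ gives $M=n$. For the third, Lemma 3 with $j=n$ and $U_n\ge h(x_n)$ gives $M=n^2$. ∎

The last line, together with Lemma 1(i), recovers the global convergence theorem of Guélat, Florian and Crainic. We now show that no ordering rule brings Algorithm A to the level of the first line.

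## 4.0 A Network on which Every Order is Slow

The first $\lceil\sqrt n\rceil$ products of each major cycle will be drawn onto a common trunk link. Once they are there, the marginal cost of that link rises and the gaps of the waiting products almost vanish. The rest of the cycle then achieves very little, because the products that carry the gap may not be treated again.

We prescribe the values and the marginal costs along all possible runs, and then interpolate. The interpolation is the convex envelope construction of Azagra, Le Gruyer and Mudarra (2018); for linear $\varphi$ see also Taylor, Hendrickx and Glineur (2017). We include a proof of the form that we need. Let $\varphi$ be a modulus that is not identically zero, and let $\omega(r)=\int_0^r\varphi$.

**Lemma 6:** Let finitely many points $X_i\in\mathbb R^N$, values $f_i$ and vectors $\gamma_i$ be given. Suppose that for each pair $i\ne j$ there is an $r\ge0$ such that
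$$|\gamma_i-\gamma_j|\le\varphi(r),\qquad f_i-f_j-\gamma_j^T(X_i-X_j)\ge r\,|\gamma_i-\gamma_j|. \qquad [4]$$
Then there is a differentiable convex function $f$ on $\mathbb R^N$ with $f(X_i)=f_i$, $\nabla f(X_i)=\gamma_i$ and
$$f(X+u)\le f(X)+\nabla f(X)^Tu+6\omega(|u|)\qquad\text{for all }X,u.$$

**Proof:** The function $\Phi(Y)=\omega(|Y|)$ is convex and differentiable. Let $Y=\beta e$ and $Y'=\beta'e'$, with unit vectors $e,e'$ and $\beta\ge\beta'\ge0$, and let $\delta=|Y-Y'|$. From $\delta^2=(\beta-\beta')^2+\beta\beta'|e-e'|^2$ we get $\beta-\beta'\le\delta$ and $\beta'|e-e'|\le\delta$. Since $|e-e'|\le2$, concavity gives
$$|\nabla\Phi(Y)-\nabla\Phi(Y')|\le\varphi(\beta)-\varphi(\beta')+\varphi(\beta')|e-e'|\le\varphi(\delta)+2\varphi(\delta/2)\le3\varphi(\delta).$$
By integration,
$$\Phi(Y+u)+\Phi(Y-u)-2\Phi(Y)\le6\omega(|u|). \qquad [5]$$

Put $l_i(X)=f_i+\gamma_i^T(X-X_i)$ and $q_i(X)=l_i(X)+\Phi(X-X_i)$. If $0\le y\le\varphi(r)$, then $yz-\omega(z)\le ry$ for all $z\ge0$. Hence [4] implies $l_j\le q_i$ for all $i,j$. Define
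$$f(X)=\inf\Big\{\sum_i\lambda_iq_i(Y_i):\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iY_i=X\Big\}.$$
This function is convex and $l_j\le f\le q_j$. So $f$ is finite, $f(X_j)=f_j$, and $\gamma_j$ is a subgradient at $X_j$.

Translating all the $Y_i$ by $\pm u$ shows that $f$ also satisfies [5]. For any subgradient $\gamma$ at $X$, the inequality $f(X-u)\ge f(X)-\gamma^Tu$ then gives $f(X+u)\le f(X)+\gamma^Tu+6\omega(|u|)$. As $\omega(|u|)=o(|u|)$, $f$ is differentiable. ∎

For the rest of the section, fix $n$ and $k$ with
$$n\ge16,\qquad k\ge n^2,\qquad\sqrt n\;\varphi\!\left(\frac{\sqrt n}{44k}\right)\le\varphi\!\left(\frac1{6n}\right). \qquad [6]$$
The last condition holds for all large $k$. For linear $\varphi$ it follows from $k\ge n^2$. Put
$$m=\lceil\sqrt n\rceil,\qquad r=\frac{\sqrt n}{44k},\qquad a=\frac{\varphi(r)}5,\qquad\varepsilon=\frac a{\sqrt n}.$$
Then $3m\le n$, $m\le\frac54\sqrt n$ and $0<\varepsilon\le a/4$.

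**The network.** A *history* $\pi$ is an initial segment, possibly empty, of a concatenation of $k$ permutations of $P$. Its length is $|\pi|$. If $|\pi|=(K-1)n+j$ with $1\le j\le n$, we say that $\pi$ has *cycle* $K$ and *position* $j$, and we write $\pi^-$ for $\pi$ without its last term.

The nodes are an origin, a destination, and nodes $1,\dots,k$. *Trunk* $K$ leads from node $K$ to the destination and is open to all products. Every other link leaves the origin and is *private*, that is, its mode is allowed for one product only.

- Each product has an *initial* link and an *ideal* link, both leading to the destination.
- Each nonempty history $\pi$ has a link, also called $\pi$, which belongs to the last product of $\pi$. It leads to node $K$ if $\pi$ has cycle $K$ and position at most $m$. Otherwise it leads to the destination.

Each product has one unit of demand. The extreme points of $\Omega^p$ are its routes, and each route is identified by its private link.

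The *current link* of $p$ at $\pi$ is the longest initial segment of $\pi$ that ends with $p$, or the initial link of $p$ if there is none. Let $X_\pi$ be the vector of total link flows when every product uses its current link. Distinct histories give distinct vectors, since a nonempty $\pi$ is its own longest current link. The *vacated link* of a nonempty $\pi$ is the current link at $\pi^-$ of the last product of $\pi$. Let $X_*$ be the vector of total flows when every product uses its ideal link.

**The marginal costs.** For $0\le j\le n$ put
$$\alpha_j=\begin{cases}0,&j\le m,\\(j-m)/m,&m\le j\le2m,\\1,&2m\le j\le n-m,\\(n-j)/m,&n-m\le j\le n.\end{cases}$$
Let $\alpha_\pi=\alpha_j$ if $\pi$ has position $j$, and $\alpha_\emptyset=0$. Put $y_\pi=(1-\alpha_\pi)a+\varepsilon$. For a small $\theta>0$, the vector $\gamma_\pi$ has the following entries, and zeros elsewhere:

- $y_\pi$ on each of the $n$ current links;
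- $y_\pi+\theta$ on the vacated link;
- $-\theta$ on each link $\pi p$ that extends $\pi$ by one term;
- $\alpha_\pi na/m$ on the trunk of the cycle of $\pi$.

For the empty history the second and fourth items are absent. We set $\gamma_*=0$.

**The values.** Let $e_j=3\varepsilon$ for $2m<j\le n-m$, and $e_j=5a$ for the other $3m$ positions. Define
$$f_*=0,\qquad f_\emptyset=na,\qquad f_\pi=f_{\pi^-}-re_j\quad\text{if $\pi$ has position $j$}.$$
Thus $f_\pi$ depends only on $|\pi|$. Over any $n$ consecutive steps it decreases by
$$B=r\sum_je_j\le r(15ma+3n\varepsilon)\le22\,r\sqrt n\,a=\frac{na}{2k}.$$
Using $k\ge n^2$ and $n\ge16$, we obtain
$$\frac{na}2\le f_\pi\le na,\qquad B\le\frac\varepsilon8. \qquad [7]$$

**Lemma 7:** For all sufficiently small $\theta>0$, every history satisfies $|\gamma_\pi|\le\frac32\sqrt n\,a$, and every history of position $j$ satisfies $|\gamma_\pi-\gamma_{\pi^-}|\le e_j-\theta/r$.

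**Proof:** There are finitely many histories, so it suffices to prove strict inequalities at $\theta=0$. Since $n/m\le\sqrt n$,
$$|\gamma_\pi|\le\sqrt{n+1}\,y_\pi+\alpha_\pi\sqrt n\,a\le\sqrt{n+1}\,(a+\varepsilon)<\tfrac32\sqrt n\,a.$$

The current and vacated links of $\pi$ are, together, the current links of $\pi^-$ and the link $\pi$. When a new cycle begins, both $\alpha_\pi$ and $\alpha_{\pi^-}$ vanish, so the change of trunk has no effect. Hence
$$|\gamma_\pi-\gamma_{\pi^-}|\le\sqrt n\,|y_\pi-y_{\pi^-}|+y_\pi+y_{\pi^-}+|\alpha_\pi-\alpha_{\pi^-}|\,\frac{na}m.$$
For $2m<j\le n-m$, the right side is $2\varepsilon<e_j$. For the other positions, $|\alpha_\pi-\alpha_{\pi^-}|\le1/m$ and $m^2\ge n$ bound it by $4a+2\varepsilon<5a$. ∎

Fix such a $\theta$, with $\theta\le\varepsilon/4$.

**Lemma 8:** The triples $(X_\pi,f_\pi,\gamma_\pi)$ and $(X_*,f_*,\gamma_*)$ satisfy the hypothesis of Lemma 6.

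**Proof:** For distinct indices $\pi$ and $\chi$, let
$$Q=f_\chi-f_\pi-\gamma_\pi^T(X_\chi-X_\pi).$$
By Lemma 7 and [6], $|\gamma_\chi-\gamma_\pi|\le3\sqrt n\,a\le\varphi(1/(6n))$. Also $3\sqrt n\,a/(6n)=\varepsilon/2$. So [4] holds, with $1/(6n)$ in the role of $r$, whenever $Q\ge\varepsilon/2$. This settles the case $\pi=*$, in which $Q=f_\chi\ge na/2$.

Let now $\pi$ be a history. The product $\gamma_\pi^T(X_\chi-X_\pi)$ is the sum of a trunk term and of one term for each product.

The trunk term is never positive. Indeed, if $\alpha_\pi>0$, the position of $\pi$ exceeds $m$, so the trunk of its cycle carries exactly $m$ units in $X_\pi$. No trunk carries more than $m$ units in any $X_\chi$.

The term of product $p$ depends on the private link that $p$ uses in $X_\chi$. It is $0$ if this is the current link of $p$ at $\pi$, and $\theta$ if it is the vacated link of $\pi$. In all other cases it is at most $-y_\pi$.

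*Case 1: $\chi=\pi^-$.* If $\pi$ has position $j$, Lemma 7 gives
$$Q\ge re_j-\theta\ge r|\gamma_\pi-\gamma_{\pi^-}|,\qquad|\gamma_\pi-\gamma_{\pi^-}|\le5a=\varphi(r).$$
Thus [4] holds.

*Case 2: $\chi$ is a history other than $\pi$ and $\pi^-$, with $|\chi|\le|\pi|+2n$.* At least one product has a term at most $-y_\pi\le-\varepsilon$, since otherwise $X_\chi$ would equal $X_\pi$ or $X_{\pi^-}$. At most one product has the term $\theta$. As $f_\pi-f_\chi\le2B$, [7] gives
$$Q\ge\varepsilon-\theta-2B\ge\varepsilon/2.$$

*Case 3: $\chi=*$, or $|\chi|>|\pi|+2n$.* In the latter situation every product occurs among the last $2n$ terms of $\chi$, so all current links of $\chi$ are longer than $\pi$. In both situations, every product therefore has a term at most $-y_\pi$. Moreover, if $\alpha_\pi>0$, the trunk of the cycle of $\pi$ is empty in $X_\chi$. Consequently
$$\gamma_\pi^T(X_\chi-X_\pi)\le-ny_\pi-\alpha_\pi na=-na-n\varepsilon.$$
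Since $f_\pi-f_\chi\le na$, we get $Q\ge n\varepsilon$. ∎

Let $f$ be the function given by Lemma 6, and define the total cost as a function of the total link flows:
$$F(v)=\frac1{12}\,f\Big(\sum_pv^p\Big).$$

**Lemma 9:** Start Algorithm A with every product on its initial link. For any orders, during the first $k$ major cycles, the total flow after the products of a history $\pi$ have been treated is $X_\pi$. Every shortest route and every optimal step size is unique.

**Proof:** Suppose that the flow is that of $\pi$ and that $p$ is treated next. Up to the factor $1/12$, the marginal link costs are $\gamma_\pi$.

If the route $\pi p$ uses a trunk, its position is at most $m$, and then $\alpha_\pi=\alpha_{\pi p}=0$. So this route bears no trunk cost under either $\gamma_\pi$ or $\gamma_{\pi p}$.

Under $\gamma_\pi$ it costs $-\theta$, while all other routes of $p$ have nonnegative cost. It is therefore the unique shortest route, and the gap of $p$ is positive.

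Under $\gamma_{\pi p}$ it costs $y_{\pi p}$, while the vacated route costs at least $y_{\pi p}+\theta$. The derivative of the line search function at $\lambda=1$ is thus negative. By convexity, $\lambda=1$ is its unique minimizer on $[0,1]$, and the new total flow is $X_{\pi p}$. ∎

**Theorem 2:** Let $\varphi$ be a modulus that is not identically zero, and let $n$ and $k$ satisfy [6]. There is a network with $n$ products, an initial flow, and a cost $F$, convex and differentiable on the whole space, such that
$$\sigma_p(t)\le t\varphi(t)\quad(p\in P,\ t\ge0),\qquad h_0=\frac n{60}\,\varphi\!\left(\frac{\sqrt n}{44k}\right),$$
and such that Algorithm A satisfies, for every choice of the orders,
$$h(v_k)\ge\frac{h_0}2\ge\frac n{5280}\,\varphi\!\left(\frac{\sqrt n}k\right).$$

**Proof:** Each route has at most two links, so $\Omega^p$ has diameter at most $2$. By Lemma 6 and the concavity of $\varphi$,
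$$\sigma_p(t)\le\tfrac12\omega(2t)\le t\varphi(t).$$
Since $\nabla f(X_*)=0$, the ideal flow is optimal and $\min_\Omega F=0$. Hence $h_0=na/12$. By Lemma 9 and [7], $h(v_k)\ge na/24$. Finally, $\varphi(r)\ge\varphi(\sqrt n/k)/44$. ∎

**Corollary 3:** Let $\varphi$, $n$ and $k$ be as in Theorem 2. Consider all instances with $n$ products that satisfy [2] with $\rho=1$ and have $h_0\le n\varphi(1)$. Let $W$ be the infimum, over all rules for choosing the orders, of the worst expected error of Algorithm A after $k$ major cycles. The rules may be randomized and may depend on the instance and on the flows. Then
$$\frac1{5280}\,n\,\varphi\!\left(\frac{\sqrt n}k\right)\le W\le19\,n\,\varphi\!\left(\frac{\sqrt n}k\right),$$
and the random order achieves the upper bound.

**Proof:** The lower bound is Theorem 2. In Theorem 1, the first term is at most $18n\varphi(\sqrt n/k)$. Since $\varphi(1)\le(k/\sqrt n)\varphi(\sqrt n/k)$ and $\sqrt n/k\le1/64$, the second term is at most $\frac38n\varphi(\sqrt n/k)$. ∎

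In the Lipschitz case, with $n\ge16$ and $k\ge n^2$, the network of Theorem 2 forces an error of at least $\sqrt n\,C/(10560\,k)$ for all orders. On the same network, Corollary 2 bounds the expected error of independent sampling by $4C/k$ after the same number of minor cycles. The two schemes are thus separated by a factor of order $\sqrt n$.

## 5.0 Conclusions

Under the hypothesis of the original convergence theorem, Algorithm A in random order has an expected error of order $n\varphi(\sqrt n/k)$, apart from an initial term in $1/k^2$. For $n\ge16$ and large $k$, no rule that treats each product once per major cycle, with exact line search, has a better worst case. The only change needed in an existing code is to shuffle the list of products before each major cycle.

The lower bound uses a very large network with nonseparable costs, and we have not tried to optimize the constants. It does not determine the rate for quadratic or link-separable costs, nor does it show that the bound of Corollary 1(ii) is sharp.
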